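# Stable High-order Tuners for Nonlinear Regression: Hidden Linearity Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order Tuners (HT) are stable under arbitrary time-varying regressors when the loss is convex, and an extension to nonlinear regression has been anticipated. We determine when such an extension is possible. Consider an identifiable analytic model with a scalar output and $N\ge3$ parameters, and smooth tuners of any order that converge exponentially on constant data and whose auxiliary states vanish at rest. We prove that a tuner with a smooth Lyapunov function exists if and only if a change of parameters turns every observation into a linear equation. In that case the known HT, applied to a convex loss, is already stable. For $N\ge4$, a bound on the accumulated squared error is enough to force this hidden linearity. Without it, bounded regressors and noiseless data destabilize the HT from initial estimates arbitrarily close to the true parameter. The characterization fails for $N=2$. For networks with two or more tanh units, we also show that no finite overparameterization restores a Lyapunov function.

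## I. Introduction

Parameter estimators in adaptive control operate inside a feedback loop, so their regressors cannot be chosen or predicted. They must therefore be stable for every regressor signal. This has long been achieved for models that are linear in their parameters. Many physical models and most learning architectures are nonlinear in their parameters, and for these a comparable theory is missing. This paper shows that the obstacle lies in the models themselves.

High-order Tuners go back to Morse [2]. A discrete-time HT for linear regression was given in [3]. Moreu and Annaswamy [1] extended its Lyapunov analysis to smooth convex losses and named nonlinear regression as the next step. Existing results for that problem give sufficient conditions. Monotone parameterizations are treated in [4], and with momentum in [5]. Convex and concave parameterizations are handled in [6] by a min-max law that switches with the sign of the error, and separable ones in [7] by regressor extension under an excitation condition. More general models can be handled by giving up Lyapunov stability [8] or by fitting all past data [9]. We know of no earlier converse theorem identifying the models that admit a stable tuner.

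We prove such a theorem. Call a model *linearizable* if its level sets are hyperplanes in suitable parameter coordinates. The HT is stable for such models (Theorem 1). Our main result is that for $N\ge3$ no other model admits a stable tuner, whatever its order, gains, normalization or update direction (Theorem 2). We then show that the failure is an actual instability (Theorem 3), and that for tanh networks extra estimator states do not help (Theorem 4).

The proof uses regressors on which the estimate and the true parameter nearly agree. They move the estimate reversibly while producing almost no error, so stability forces an integrability condition. This follows the pattern of Carathéodory's derivation of entropy [10]. Lie brackets and time-dependent losses were used in [11] for a different question, the equivalence of a given gradient flow to mirror descent. The linearizability test in Section III-B is essentially Pirio's criterion for webs [12]. The new step is to deduce that criterion from stability.

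Section II defines models, tuners and stability. Section III treats linearizable models, Section IV proves the converse, and Section V gives examples.

## II. Preliminaries

### A. Definitions

Let $\Phi\subset\mathbb R^d$ and $\Theta\subset\mathbb R^N$ be open and connected, and let $f:\Phi\times\Theta\to\mathbb R$ be real analytic. We write
$$f_\phi=f(\phi,\cdot),\qquad \xi=\nabla_\theta f,\qquad H=\nabla^2_\theta f .$$
A parameter $\theta$ is *identifiable* if the sensitivities $\xi(\phi,\theta)$, $\phi\in\Phi$, span $\mathbb R^N$. We assume that one such parameter exists. By analyticity, identifiable parameters then form an open dense set, and the span may be taken over any nonempty open set of regressors. A *patch* is a product $\Phi_0\times U$ of nonempty open sets on which $\xi\ne0$ and every $\theta$ is identifiable. Smooth means $C^\infty$.

**Definition 1.** The model is *linearizable* if near every identifiable parameter there are analytic coordinates $p=p(\theta)$ in which every level set $\{f_\phi=y\}$ is locally a hyperplane wherever $\xi\ne0$.

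Generalized linear models and ratios of affine functions of $p(\theta)$ are examples.

**Definition 2.** A *tuner* on a patch is a smooth system
$$x_{k+1}=F(x_k,\phi_k,y_k)\qquad\text{or}\qquad \dot x=F(x,\phi,y), \tag{1}$$
with state $x=(\theta,z)\in\mathbb R^N\times\mathbb R^m$ for some $m\ge0$. It is defined near
$$\mathcal E=\{((\theta,0),\phi,f(\phi,\theta)):(\phi,\theta)\in\Phi_0\times U\}$$
and satisfies two conditions.

- **(T1)** Every point of $\mathcal E$ is an equilibrium.
- **(T2)** On $\mathcal E$, the Jacobian $\partial F/\partial x$ has $m+1$ strictly stable eigenvalues.

The other $N-1$ eigenvalues belong to the level set of equilibria. Thus a tuner rests when it fits the data, and it converges exponentially when the data are constant. The state $z$ may hold any number of momentum variables, and the update need not involve a gradient.

### B. Problem Statement

The data are $y_k=f(\phi_k,\theta^*)$, and the performance error is $e_k=f(\phi_k,\theta_k)-y_k$. Let $x^*=(\theta^*,0)$. In continuous time, regressors are piecewise constant, sums become integrals, and increments become derivatives.

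**Definition 3.** A tuner has *finite gain* if, on some possibly smaller patch, there is a constant $C$ such that
$$\sum_k e_k^2\le C\|\theta_0-\theta^*\|^2 \tag{2}$$
for all $\theta_0,\theta^*\in U$, with $z_0=0$, and all regressor signals in $\Phi_0$.

**Definition 4.** A *Lyapunov function* is a smooth $V(x,\theta^*)$ such that, for some $c_1,c_2>0$,
$$c_1\|x-x^*\|^2\le V\le c_2\|x-x^*\|^2,\qquad \Delta V\le -e^2 \tag{3}$$
for all $(\phi,\theta^*)$ in some patch and all $x$ within a fixed distance of $x^*$.

Summing (3) gives (2) on a smaller patch. The problem is to decide which models admit a tuner with these properties. The patch may be arbitrarily small, so a negative answer holds even with bounded regressors and accurate prior knowledge of $\theta^*$.

> **Algorithm 1: the HT of [1] for losses $L_k$**
>
> Input: $\theta_0,\vartheta_0$ and gains $\gamma,\beta$. For $k=0,1,\dots$:
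> 1. $\mathcal N_k=1+\lambda_{\max}(\nabla^2L_k(\theta_k))$
> 2. $\bar\theta_k=\theta_k-\gamma\beta\nabla L_k(\theta_k)/\mathcal N_k$
> 3. $\theta_{k+1}=\bar\theta_k-\beta(\bar\theta_k-\vartheta_k)$
> 4. $\vartheta_{k+1}=\vartheta_k-\gamma\nabla L_k(\theta_{k+1})/\mathcal N_k$

Here $z=\vartheta-\theta$. The continuous-time version is $\dot\vartheta=-\gamma\nabla L(\theta)/\mathcal N$, $\dot\theta=-\beta(\theta-\vartheta)$.

## III. Linearizable Models

### A. Stability of the High-order Tuner

Let $f$ be linearizable. On a small patch, the implicit function theorem writes the level set $\{f_\phi=y\}$ as $\alpha^Tp=\rho$, where $\alpha$ is a unit vector and $\alpha,\rho$ are analytic in $(\phi,y)$. Each observation thus defines a convex loss
$$L_k(p)=\tfrac12\big(\alpha(\phi_k,y_k)^Tp-\rho(\phi_k,y_k)\big)^2. \tag{4}$$

**Theorem 1.** *Let $f$ be linearizable, let $0<\beta<1$, and let $\gamma>0$ be sufficiently small. Near any point of any patch, the HT run in the coordinates $p$ on the loss (4) is a tuner with a Lyapunov function, in discrete and in continuous time.*

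*Proof.* As in [1], [3], take $V=\|\vartheta-p^*\|^2+\|p-\vartheta\|^2$. Here $\mathcal N_k=2$. Orthogonally to $\alpha$, a step fixes $\vartheta$ and multiplies $p-\vartheta$ by $1-\beta$. Along $\alpha$, put $w=\alpha^T(\vartheta-p^*)$ and $r=\alpha^T(p-\vartheta)$. The step is linear in $(w,r)$, and
$$\Delta(w^2+r^2)=-\gamma w^2-\beta(2-\beta)r^2+O(\gamma^2)w^2+O(\gamma)(|wr|+r^2).$$
In continuous time the derivative is $-\gamma w^2-(2\beta-\gamma)r^2$. Both forms are negative definite for small $\gamma$. This gives (T2), and (T1) is immediate. Finally, $|w+r|$ is the distance from $p$ to the level set, so $|e|\le K|w+r|$ locally for some constant $K$. A multiple of $V$ therefore satisfies (3). ∎

### B. A Test for Linearizability

Vectors in $\mathbb R^n$ are in *general position* if any $n$ of them are independent. A *node* of such a family is a nonzero vector orthogonal to $n-1$ of its members.

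**Lemma 1** ([13]). *A homogeneous polynomial of degree $j$ that vanishes at the nodes of $n+j-1$ vectors in general position is zero.*

*Proof.* Each product of $j$ distinct linear forms from the family is nonzero on exactly one line of nodes. There are $\binom{n+j-1}{j}$ such products, so they form a Lagrange basis. ∎

We describe a torsion-free connection by its Christoffel symbols, a symmetric bilinear map $\Gamma:\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ at each $\theta$. Where $\xi\neq0$, we say that $\Gamma$ *fits* $\phi$ at $\theta$ if
$$v^THv=\xi^T\Gamma(v,v)\qquad\text{for all }v\perp\xi. \tag{5}$$
This says that the covariant Hessian of $f_\phi$ vanishes along the level set, so it does not depend on coordinates. Substituting $v=\|\xi\|^2u-(\xi^Tu)\xi$ makes (5) an analytic identity in $\phi$. Hence a $\Gamma$ that fits an open set of regressors fits all of them.

Adding $l(v)v$ to $\Gamma(v,v)$, with $l$ linear, changes neither (5) nor the unparameterized geodesics. Exactly one such change makes $\Gamma$ trace-free.

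**Lemma 2** ([12]). *If $N+2$ regressors have sensitivities in general position at $\theta$, exactly one trace-free $\Gamma$ fits them at $\theta$.*

*Proof.* The conditions form a square linear system of size $(N+2)N(N-1)/2$. A solution of the homogeneous system has $\Gamma(v,v)$ parallel to $v$ at every node. By Lemma 1, the cubic $v\wedge\Gamma(v,v)$ vanishes identically. Thus $\Gamma(v,v)=l(v)v$, and the trace condition gives $l=0$. ∎

We use Weyl's theorem [14] in the following form. The curvature $R(X,Y)Z$ differs, by an element of $\operatorname{span}\{X,Y,Z\}$, from a totally trace-free tensor $W(X,Y)Z$. This tensor is skew in $X,Y$, satisfies the first Bianchi identity, and depends only on the unparameterized geodesics. If $N\ge3$ and $W=0$, there are local coordinates in which all geodesics are straight lines. They are analytic when $\Gamma$ is.

**Lemma 3.** *Let $N\ge3$. Suppose that on a nonempty open set of parameters an analytic connection fits all regressors and satisfies*
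$$R(X,v)v\in\operatorname{span}\{X,v\}\qquad\text{for all }X,v. \tag{6}$$
*Then $f$ is linearizable.*

*Proof.* The map $X\mapsto W(X,v)v$ annihilates $v$. By (6) it acts as a scalar on $\mathbb R^N/\mathbb Rv$, and that scalar is zero because $W$ is trace-free. Hence $W(X,v)v=l_X(v)v$ with $l_X$ linear. Taking the divergence in $v$ gives $(N+1)l_X=0$. So $W$ is alternating in its three arguments, and the Bianchi identity gives $W=0$.

Let $\bar\theta$ be any identifiable parameter. Choose $N+2$ regressors whose sensitivities at $\bar\theta$ are in general position. By Cramer's rule, Lemma 2 defines a connection whose entries are quotients of analytic functions on $\Theta$, with denominator nonzero at $\bar\theta$. On a dense part of the given open set, it is the trace-free form of the given connection. After clearing denominators, (5) and $W=0$ are analytic identities, so they also hold near $\bar\theta$.

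In Weyl's coordinates, (5) reads $v^THv=0$ for $v\perp\xi$. The level sets have zero second fundamental form and are therefore locally hyperplanes. ∎

We record one consequence of (5). If a connection fits all regressors on a patch, then
$$\nabla df_\phi=df_\phi\otimes\eta_\phi+\eta_\phi\otimes df_\phi \tag{7}$$
for a unique one-form $\eta_\phi$, smooth in $(\phi,\theta)$. Along every affinely parameterized geodesic $q(t)$,
$$\frac{d^2}{dt^2}f_\phi(q)=2\eta_\phi(\dot q)\,\frac{d}{dt}f_\phi(q). \tag{8}$$

## IV. General Nonlinear Models

### A. Response to Constant Regressors

We first reduce a tuner of any order to a single vector $G(\phi,\theta)$.

**Lemma 4.** *Near any point of $\mathcal E$, holding $(\phi,y)$ constant makes the state converge to $(\Pi(x,\phi,y),0)$, where $\Pi$ is smooth and $f(\phi,\Pi)=y$. With $\epsilon=y-f(\phi,\theta)$,*
$$\Pi((\theta,0),\phi,y)=\theta+\epsilon\,G(\phi,\theta)+O(\epsilon^2),\qquad \xi^TG=1, \tag{9}$$
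*for a smooth $G$, locally uniformly.*

*Proof.* This is the standard asymptotic phase argument [15]. Append $\phi$ and $y$ to the state as constants, and use the coordinates $u=(\theta,\phi)$ and $w=(z,\epsilon)$. By (T1), one step, or the time-one flow, has the form
$$u^+=u+A(u,w)w,\qquad w^+=B(u,w)w.$$
By (T2), $B$ is locally a uniform contraction in a suitable norm. So $w_k$ decays geometrically and $u_k$ converges.

The derivatives of any given order with respect to the initial state obey a linear recursion with matrix $\left(\begin{smallmatrix}I&A\\0&B\end{smallmatrix}\right)+O(\|w_k\|)$. Each forcing term contains $w_k$ or a lower derivative of it. By induction on the order, the derivatives of $w_k$ decay geometrically and those of $u_k$ converge uniformly. Thus $\Pi$ is smooth.

Set $G=\partial_y\Pi$ on $\mathcal E$. Taylor's formula and differentiation of $f(\phi,\Pi)=y$ give (9). ∎

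**Lemma 5.** *Suppose (2) holds on a patch. If $\xi(\phi_1,\theta),\dots,\xi(\phi_N,\theta)$ are independent there, so are $G(\phi_1,\theta),\dots,G(\phi_N,\theta)$.*

*Proof.* Take $\theta^*=\theta$ and $\theta_0=\theta+h\delta_1$, with $\delta_1$ arbitrary. Hold the $N$ regressors in cyclic order, indexing them periodically. In the limit of long holds, the estimate before hold $j$ is $\theta+h\delta_j+O(h^2)$, where
$$\delta_{j+1}=\delta_j-G_jr_j,\qquad r_j=\xi_j^T\delta_j .$$
A hold that starts from $z=0$ with error $e$ contributes at least $ce^2$ to (2), for a fixed $c>0$. In continuous time this follows from $\dot w=O(\|w\|)$ in the coordinates of Lemma 4. Letting $h\to0$ for each fixed number of holds gives $\sum r_j^2<\infty$.

Hence $\delta_{j+1}-\delta_j\to0$. Each $\xi_i^T\delta_j$ is reset to zero once per cycle, so $\delta_j\to0$. Since $\delta_j-\delta_1$ lies in the span of the $G_i$, so does $\delta_1$. ∎

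From now on a prime denotes the derivative in the first regressor coordinate, and a subscript $i$ denotes evaluation at $\phi_i$. Put $\kappa_{ij}=\xi_i^TG_j$. We call $(\phi_1,\dots,\phi_{N-1})$ *regular at $\theta$* if every $\kappa_{ij}$ is nonzero and the following are bases of $\mathbb R^N$, both for $g=\xi$ and for $g=G$:

- $g_1,\dots,g_{N-1},g_i'$, for each $i\le N-1$;
- $g_1,\dots,g_{N-2},g_1',g_2'$, when $N\ge4$.

Regularity is an open condition.

**Lemma 6.** *Suppose the conclusion of Lemma 5 holds on a patch. In suitable analytic regressor coordinates, there are $s_1,\dots,s_{N+2}\in\Phi_0$ and a nonempty open $U_1\subset U$ such that, at each $\theta\in U_1$, their sensitivities are in general position and any $N-1$ of them are regular, in any order.*

*Proof.* Fix $\theta$. By polynomial approximation, some analytic arc in $\Phi_0$ contains $N$ regressors with independent sensitivities. The Wronskian of $\xi$ along this arc is therefore nonzero somewhere. Near that point, take the arc as the first coordinate axis.

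Divided differences converge to derivatives. So on a short subarc, any $N$ values of $\xi$ at distinct points are independent. The same holds when a point is used twice and contributes both $\xi$ and $\xi'$.

By hypothesis, the components of $G$ are then linearly independent on every subarc. Smooth functions whose Wronskian vanishes identically are dependent on some subinterval, so the Wronskian of $G$ is nonzero somewhere. Shrink the arc around that point to get the same independence properties for $G$. Since $\xi^TG=1$, a further shrinking makes all $\kappa_{ij}$ nonzero. Choose $N+2$ distinct points on the arc and use openness in $\theta$. ∎

### B. Response to Time-varying Regressors

Fix a tuple that is regular at $\theta$. Let $\mathcal C$ be the curve through $\theta$ on which $f_1,\dots,f_{N-1}$ are constant. Its tangent $v$ satisfies $\xi_i'^Tv\ne0$ for all $i$. So for $\theta^*\in\mathcal C$ close to but different from $\theta$,
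$$\Delta_i:=f_i'(\theta^*)-f_i'(\theta)\ne0 .$$
By the implicit function theorem, for $\hat\theta$ near $\theta$ we can adjust the first coordinate of $\phi_i$ to get a regressor $\varphi_i(\hat\theta)$ with
$$f(\varphi_i(\hat\theta),\hat\theta)=f(\varphi_i(\hat\theta),\theta^*).$$
The gradient of the adjusted coordinate at $\theta$ is $\xi_i/\Delta_i$. Define the vector fields $X_i(\hat\theta)=G(\varphi_i(\hat\theta),\hat\theta)$. At $\theta$, the chain rule gives
$$[X_i,X_j]=B_{ij}+\frac{\kappa_{ji}}{\Delta_j}G_j'-\frac{\kappa_{ij}}{\Delta_i}G_i',\qquad B_{ij}=(D_\theta G_j)G_i-(D_\theta G_i)G_j. \tag{10}$$
On the right side, only $\Delta_i$ and $\Delta_j$ depend on $\theta^*$.

Write $x\rightsquigarrow\bar x$ if finite regressor signals in $\Phi_0$, with outputs generated by $\theta^*$, can take $x$ arbitrarily close to $\bar x$. This relation is transitive by continuity.

**Lemma 7.** *Suppose some bracket (10) lies outside $\operatorname{span}\{G_1,\dots,G_{N-1}\}$. Then:*

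1. *There is a neighborhood $O$ of $\theta$ with $(\theta_a,0)\rightsquigarrow(\theta_b,0)$ for all $\theta_a,\theta_b\in O$.*
2. *There is $c>0$ such that, from any $x\rightsquigarrow(\theta,0)$, some regressor signal gives $\limsup|e_k|\ge c$ and $\sum e_k^2=\infty$.*

*Proof.* Choose a connected neighborhood $O$ on which the $X_i$ and their brackets span $\mathbb R^N$. From the state $(\hat\theta,0)$, hold the regressor $\phi=\varphi_i(\hat\theta+hX_i(\hat\theta))$, with $h$ small and of either sign. The output is $y=f(\phi,\hat\theta+hX_i(\hat\theta))$, so
$$\epsilon=h\,\xi^TG+O(h^2)=h+O(h^2).$$
By (9), the estimate settles at $\hat\theta+hX_i(\hat\theta)+O(h^2)$. Repeating these Euler steps and letting $h\to0$, we can follow any integral curve of $\pm X_i$ in $O$. By the Chow–Rashevskii theorem [16], finitely many such curves join any two points of $O$. This proves the first claim.

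Since $\Delta_1\ne0$, there is a regressor $\bar\phi$ near $\phi_1$ whose error $\bar e$ at $\theta$ is nonzero, but so small that holding $\bar\phi$ settles the estimate in $O$. From every state in a small neighborhood $Q$ of $(\theta,0)$, holding $\bar\phi$ also settles the estimate in $O$. It produces an error of size at least $|\bar e|/2$ for one step, or for a fixed time. By the first claim we can then return to $Q$. Repeating this cycle forever proves the second claim. ∎

### C. Stability Implies Linearizability

**Theorem 2.** *For $N\ge3$, the following are equivalent:*

- *(a) The model is linearizable.*
- *(b) Some tuner has a Lyapunov function.*

*For $N\ge4$, they are also equivalent to:*

- *(c) Some tuner has finite gain.*

*This holds in discrete and in continuous time.*

*Proof.* Theorem 1 gives (a)⇒(b), and (b)⇒(c) was noted in Section II-B. Assume (c) if $N\ge4$, or (b) if $N=3$. Take $s_1,\dots,s_{N+2}$ and $U_1$ from Lemma 6. Let $\Gamma$ be the analytic connection on $U_1$ that fits these regressors, given by Lemma 2. We verify the hypotheses of Lemma 3.

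*Step 1: The $\Delta_i$ are Möbius functions of one another.*

Take any tuple that is regular at $\theta\in U_1$, and let $\nu\ne0$ be orthogonal to $G_1,\dots,G_{N-1}$. Parameterize $\mathcal C$ by $\theta^*=q(t)$, with $q(0)=\theta$ and $\dot q(0)=v\ne0$. By (2), Lemma 7 and (10),
$$\nu^TB_{ij}+\frac{\kappa_{ji}\,\nu^TG_j'}{\Delta_j(t)}-\frac{\kappa_{ij}\,\nu^TG_i'}{\Delta_i(t)}=0\qquad\text{for all small }t\ne0. \tag{11}$$
Since $\Delta_i(t)=t\,\xi_i'^Tv+O(t^2)$, multiplying by $t$ and letting $t\to0$ gives
$$\frac{\kappa_{ij}\,\nu^TG_i'}{\xi_i'^Tv}=\frac{\kappa_{ji}\,\nu^TG_j'}{\xi_j'^Tv}. \tag{12}$$
By regularity this number is nonzero. For the pair $i\ne j$ at hand, scale $\nu$ to make it $1$. Then (11) becomes
$$\frac{\xi_i'^Tv}{\Delta_i(t)}-\frac{\xi_j'^Tv}{\Delta_j(t)}=\nu^TB_{ij}. \tag{13}$$

*Step 2: $\Gamma$ fits all regressors when $N\ge4$.*

Fix $\theta\in U_1$ and a set $I$ of $N-2$ of the points $s_j$, labeled $\phi_1,\dots,\phi_{N-2}$. Let $P_I$ be the plane orthogonal to their sensitivities. Let $\phi_{N-1}$ be any regressor that completes a regular tuple, so that $v\in P_I$.

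Apply Step 1 with $(i,j)=(1,2)$. Both indices belong to $I$ because $N\ge4$. The scaled vector $\nu$ solves
$$\nu^TG_i=0\ \ (i\le N-2),\qquad \kappa_{12}\,\nu^TG_1'=\xi_1'^Tv,\qquad \kappa_{21}\,\nu^TG_2'=\xi_2'^Tv .$$
This system is nonsingular and its coefficients do not involve $\phi_{N-1}$. Hence $\nu=\nu_I(v)$ for a linear map $\nu_I$ on $P_I$.

Parameterize $\mathcal C$ so that $\Delta_1(t)=t\,\xi_1'^Tv$ exactly. Then (13) gives
$$\Delta_2(t)=\frac{t\,\xi_2'^Tv}{1-t\,\nu_I(v)^TB_{12}} .$$
Differentiating $f_i(q(t))$, $\Delta_1$ and $\Delta_2$ twice shows that $a=\ddot q(0)$ satisfies
$$\begin{aligned}\xi_i^Ta&=-v^TH_iv\qquad(i\le N-2),\\ \xi_1'^Ta&=-v^TH_1'v,\\ \xi_2'^Ta&=-v^TH_2'v+2(\xi_2'^Tv)\,\nu_I(v)^TB_{12}.\end{aligned}$$
This system is also nonsingular. So $a=A_I(v)$ for a homogeneous quadratic map $A_I:P_I\to\mathbb R^N$ that does not depend on $\phi_{N-1}$. Since $f_{N-1}$ is constant on $\mathcal C$ as well,
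$$\xi_i^TA_I(v)=-v^TH_iv\qquad\text{for all }i\le N-1. \tag{14}$$

First let $\phi_{N-1}$ be each of the four points $s_j$ outside $I$. By (5) and (14), $A_I(v)+\Gamma(v,v)$ is parallel to $v$ on four distinct lines of $P_I$. The cubic $v\wedge(A_I(v)+\Gamma(v,v))$ therefore vanishes on all of $P_I$.

Next let $\phi_{N-1}=\phi$ be any regressor close to $s_{N+2}$, and let $I\subset\{s_1,\dots,s_N\}$. Now (14) gives
$$v^TH_\phi v=\xi_\phi^T\Gamma(v,v)\qquad\text{for }v\in P_I\cap\xi_\phi^\perp .$$
As $I$ varies, these are the nodes of $N$ vectors in general position in the $(N-1)$-dimensional space $\xi_\phi^\perp$. By Lemma 1 with $j=2$, $\Gamma$ fits $\phi$. It thus fits an open set of regressors, and hence all of them.

*Step 3: $\Gamma$ fits all regressors when $N=3$ and (b) holds.*

Let $\bar V(\theta,\theta^*)=V((\theta,0),\theta^*)$. Fix $\theta\in U_1$ and put $\ell(\theta^*)=\nabla_\theta\bar V(\theta,\theta^*)$. The gradient $\nabla_\theta\bar V$ vanishes on the diagonal. Hence $D\ell(\theta)=-\nabla_\theta^2\bar V(\theta,\theta)$, which is invertible by (3).

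Fix $\phi\in\Phi_0$ and put $\epsilon=f_\phi(\theta^*)-f_\phi(\theta)$. Since $V$ does not increase during a hold, (9) gives
$$\epsilon\,G^T\ell(\theta^*)\le O(\epsilon^2).$$
Approaching the hypersurface $\epsilon=0$ from both sides shows that $G^T\ell$ vanishes on it. So $G^T\ell=\omega\epsilon$ for a smooth function $\omega$ of $\theta^*$. Differentiating at $\theta^*=\theta$ yields
$$G^TD\ell=\omega\,\xi^T,\qquad G^TD^2\ell(v,v)=\omega\,v^THv\quad(v\perp\xi).$$
The first identity shows that $\omega(\theta)\ne0$. Hence $(D\ell)^{-1}D^2\ell$, which does not depend on $\phi$, fits every $\phi\in\Phi_0$. By Lemma 2, its trace-free form is $\Gamma$.

*Step 4: The curvature satisfies (6).*

Let $\phi_1,\dots,\phi_{N-1}$ be any $N-1$ of the $s_j$, and let $v$ be a corresponding node at $\theta\in U_1$. By (8), the geodesic $q$ with initial velocity $v$ keeps every $f_i$ constant, so it parameterizes $\mathcal C$. Put $h_i=\eta_i(\dot q)$.

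Differentiating (8) in the regressor gives $\ddot\Delta_i=2h_i\dot\Delta_i$. The Schwarzian derivative of $\Delta_i$ is therefore
$$\frac{d}{dt}\frac{\ddot\Delta_i}{\dot\Delta_i}-\frac12\Big(\frac{\ddot\Delta_i}{\dot\Delta_i}\Big)^2=2(\dot h_i-h_i^2).$$
Möbius transformations preserve the Schwarzian. By (13), $\lambda=\dot h_i-h_i^2$ does not depend on $i$.

Let $J$ be a Jacobi field along $q$, and put $n=df_i(J)$. Differentiating (8) through a family of geodesics gives $\ddot n=2h_i\dot n$. On the other hand, (7) gives $\nabla_{\dot q}\,df_i=h_i\,df_i$. Together with the Jacobi equation, this yields
$$\dot n=h_in+df_i(\nabla_{\dot q}J),\qquad \ddot n=2h_i\dot n+\lambda n-df_i\big(R(J,\dot q)\dot q\big).$$
Compare the two expressions for $\ddot n$ at $t=0$, with $J(0)=X$ arbitrary:
$$\xi_i^T\big(R(X,v)v-\lambda X\big)=0\qquad(i\le N-1).$$
So $R(X,v)v-\lambda X$ is parallel to $v$. For fixed $X$, the cubic $X\wedge v\wedge R(X,v)v$ thus vanishes at every node, and by Lemma 1 it vanishes identically. This is (6), and Lemma 3 gives (a). ∎

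**Remark 1.** The integrability condition depends on the unknown tuner, but its consequences do not. Stability of one tuner on one small patch forces linearizability near every identifiable parameter. The condition can be checked from three parameter derivatives of $f$: compute $\Gamma$ from Lemma 2, then test (5) and (6).

### D. Instability of the High-order Tuner

The direct way to use Algorithm 1 for nonlinear regression is to apply it to
$$L_k(\theta)=\tfrac12\big(f(\phi_k,\theta)-y_k\big)^2. \tag{15}$$

**Theorem 3.** *Let $N\ge4$ and suppose $f$ is not linearizable. Apply Algorithm 1 to (15), with $0<\beta<1$ and $0<\gamma\beta\le1$. In any patch, an open dense set of $\theta^*\in U$ has the following property. There is $c>0$ such that every neighborhood of $\theta^*$ contains an initial estimate $\theta_0=\vartheta_0$ from which some regressor sequence in $\Phi_0$ gives $\limsup|e_k|\ge c$.*

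*Proof.* On $\mathcal E$ the Hessian of the loss is $\xi\xi^T$, so $\mathcal N_k$ is smooth nearby. Orthogonally to $\xi$, the linearization has eigenvalues $1$ and $1-\beta$. Along $\xi$ it has determinant $b=(1-\beta)(1-\mu)$ and trace $1+b-\mu$, where
$$\mu=\frac{\gamma\beta\|\xi\|^2}{1+\|\xi\|^2}\in(0,1).$$
Both eigenvalues of this block are stable, so the algorithm is a tuner. Only this block responds to $y$, so $G=\xi/\|\xi\|^2$. In particular, $G$ is analytic and satisfies the conclusion of Lemma 5.

Consider any nonempty open subset of $U$. Apart from Lemma 5, the proof of Theorem 2 used finite gain only to obtain (11). So (11) fails for some $\theta$ in this subset, some regular tuple and some $i,j$.

Use $\pi=(f_1,\dots,f_{N-1})$ and $\tau=f_1'$ as coordinates on a small box around that point. For the estimate $(\pi,\tau)$ and true parameter $(\pi,\tau^*)$, put
$$D(\pi,\tau,\tau^*)=\Delta_i\Delta_j\det\big(G_1,\dots,G_{N-1},[X_i,X_j]\big).$$
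By (10), $D$ is analytic, and it is not identically zero. For a nonempty open set of $(\pi,\tau^*)$, it is therefore not identically zero in $\tau$. It then has no zero on some interval $(\tau^*,\tau_1]$.

By connectedness and the first part of Lemma 7, the rest state at any point of this interval can be steered arbitrarily close to the rest state at $(\pi,\tau_1)$. The second part of Lemma 7, applied at $(\pi,\tau_1)$, supplies $c$ and the regressor sequence. ∎

**Remark 2.** The gains in Theorem 3 include the range proved stable for convex losses in [1], as well as the choice $\gamma=1/\beta$ simulated there. Reducing the gains does not help, because $G$ does not depend on them. The same proof applies to normalized gradient descent.

## V. Examples

### A. Separable models

Let $y=\phi^TS(\theta)$, where $\phi\in\mathbb R^d$ and $S$ is an analytic immersion, as in [7]. If $\Gamma$ fits all regressors, then every $\phi$ orthogonal to $DS\,v$ is orthogonal to $D^2S(v,v)-DS\,\Gamma(v,v)$. Hence $D^2S(v,v)$ lies in the range of $DS$, and the image of $S$ lies in an $N$-dimensional affine subspace. Such a model is plainly linearizable.

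For $N\ge3$, a tuner with a Lyapunov function therefore exists exactly when the image of $S$ is flat. In all other cases one must leave the class of Definition 2, for instance by estimating the entries of $S(\theta)$ as independent parameters.

### B. A nonlinearizable model with two parameters

Take an analytic surface of nonconstant curvature. Let $\Phi$ and $\Theta$ be small disjoint discs inside a geodesically convex neighborhood. Let $f(\phi,\theta)$ be the angle at which the geodesic from $\phi$ to $\theta$ leaves $\phi$, measured from an analytic reference direction. The level sets are geodesics, so the Levi-Civita connection fits every regressor.

Consider the tuner $\dot\theta=-e\operatorname{grad}f_\phi$ and the function $V=\operatorname{dist}(\theta,\theta^*)^2$. If $q$ is the geodesic with $q(0)=\theta$ and $q(1)=\theta^*$, then $\dot V=2e\,df_\phi(\dot q(0))$. Integrating (8) gives
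$$-e=df_\phi(\dot q(0))\,\big(1+O(\|\theta-\theta^*\|)\big).$$
So $\dot V\le-e^2$ near $\theta^*$, and $V$ is a Lyapunov function.

If the model were linearizable, the uniqueness in Lemma 2 would make all geodesics straight in some chart. By Beltrami's theorem the curvature would then be constant. Theorem 2 is therefore false for $N=2$.

### C. Neural networks

Consider
$$f(\phi,\theta)=\sum_{i=1}^M a_i\tanh(w_i^T\phi+b_i),\qquad M\ge2,\quad d\ge3, \tag{16}$$
with all weights unknown. A parameter is identifiable when all $a_i$ and $w_i$ are nonzero and no two pairs $(w_i,b_i)$ agree up to sign [17]. The next result drops (T2) and places no structure on the state, so it allows any finite overparameterization.

**Theorem 4.** *Let $\theta_0$ be identifiable for (16), and let $\Phi_0$ be open and nonempty. Consider any smooth finite-dimensional system (1) with a state $x_0$ that is an equilibrium for all data $(\phi,f(\phi,\theta_0))$, $\phi\in\Phi_0$. There is no smooth $V(x,\theta^*)\ge0$ near $(x_0,\theta_0)$, with $V(x_0,\theta_0)=0$, whose increment at $x_0$ under the data $(\phi,f(\phi,\theta^*))$ satisfies*
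$$\Delta V\le-\epsilon^2/\mathcal N(\phi),\qquad \epsilon=f(\phi,\theta^*)-f(\phi,\theta_0), \tag{17}$$
*for all $\phi\in\Phi_0$ and all $\theta^*$ near $\theta_0$. Here $\mathcal N(\phi)>0$ is arbitrary.*

*Proof.* Suppose $V$ exists. Put $\ell(\theta^*)=\nabla_xV(x_0,\theta^*)$ and $g_\phi=\partial_yF(x_0,\phi,f(\phi,\theta_0))$. Then
$$\Delta V=\epsilon\,g_\phi^T\ell+O(\epsilon^2).$$
As in Step 3, $g_\phi^T\ell$ vanishes on the regular level set $\epsilon=0$.

Since $V$ has a minimum at $(x_0,\theta_0)$, we have $\ell(\theta_0)=0$ and $\nabla_x^2V\succeq0$ there. The second-order terms of (17) in $\delta=\theta^*-\theta_0$ therefore give
$$(\xi^T\delta)(g_\phi^TD\ell\,\delta)\le-(\xi^T\delta)^2/\mathcal N(\phi). \tag{18}$$

By identifiability, $a_1a_2\ne0$, and we can choose $\phi_0\in\Phi_0$ with
$$K=a_1\tanh\zeta_1+a_2\tanh\zeta_2\ne0,\qquad \zeta_i=w_i^T\phi_0+b_i .$$
Let $n$ be a unit vector orthogonal to $w_1$ and $w_2$, and put $\phi_s=\phi_0+(s-n^T\phi_0)n$. This regressor lies in $\Phi_0$ for an interval of nonzero $s$. Restrict $\theta^*$ to the plane obtained by replacing $w_i$ with $w_i+u_in$ for $i=1,2$. On this plane,
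$$\epsilon=a_1\tanh(\zeta_1+su_1)+a_2\tanh(\zeta_2+su_2)-K .$$
Its zero set near the origin is $(u_1,u_2)=(\tau/s,\psi(\tau)/s)$, where $\psi$ is analytic, $\psi(0)=0$, and $\psi$ does not depend on $s$.

The Taylor series of the components of $\ell$ on this plane span a finite-dimensional space. Choose a basis $Q_1,\dots,Q_r$ adapted to the order of vanishing, so that the lowest homogeneous parts $P_i$ are linearly independent. Let $k_i=\deg P_i$.

For each admissible $s$, the Taylor series of $g_{\phi_s}^T\ell$ vanishes on the zero curve, and it is nonzero by (18). Hence the formal power series in $\tau$
$$s^{k_i}Q_i\big(\tau/s,\psi(\tau)/s\big),\qquad i=1,\dots,r,$$
are linearly dependent. Their coefficients are polynomials in $1/s$. Every $r\times r$ minor of the coefficient array vanishes for infinitely many values of $1/s$, and so also at $1/s=0$. Thus the functions $P_i(\tau,\psi(\tau))$ are linearly dependent, which means that $\psi$ is algebraic.

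Then $d\psi/d\tau$ is algebraic too. But with $T=\tanh(\zeta_1+\tau)$,
$$\frac{d\psi}{d\tau}=-\frac{a_1a_2(1-T^2)}{a_2^2-(K-a_1T)^2}.$$
This rational function of $T$ is nonconstant because $K\ne0$. So $\tanh$ would be algebraic, a contradiction. ∎

By Theorems 1 and 4, the network (16) is not linearizable. By Theorem 2, no tuner for it has finite gain. By Theorem 3, correctly labeled inputs from an arbitrarily small ball destabilize the HT at a generic true network. The same holds for logistic units, which are affine transforms of tanh units.

## VI. Summary

For three or more parameters, the models that admit a tuner with a Lyapunov function are exactly the linearizable ones. The convex theory of [1], [3] already covers all of them once the right coordinates and loss are used. For four or more parameters, finite gain alone forces the same conclusion.

We have not settled whether finite gain suffices when $N=3$. The results concern scalar outputs and estimators that rest when they fit the data. Estimators that keep updating on such data, through a covariance matrix, a regressor filter or a stored record, are not covered.

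## References

[1] J. M. Moreu and A. M. Annaswamy, "A stable high-order tuner for general convex functions," *IEEE Control Systems Letters*, 2021. arXiv:2011.09996.

[2] A. S. Morse, "High-order parameter tuners for the adaptive control of linear and nonlinear systems," in *Systems, Models and Feedback: Theory and Applications*, Birkhäuser, 1992.

[3] J. E. Gaudio, A. M. Annaswamy, J. M. Moreu, M. A. Bolender, and T. E. Gibson, "Accelerated learning with robustness to adversarial regressors," arXiv:2005.01529.

[4] I. Tyukin, D. Prokhorov, and C. van Leeuwen, "Adaptation and parameter estimation in systems with unstable target dynamics and nonlinear parametrization," *IEEE Trans. Automatic Control*, vol. 52, 2007.

[5] N. M. Boffi and J.-J. E. Slotine, "Implicit regularization and momentum algorithms in nonlinear adaptive control and prediction," arXiv:1912.13154.

[6] A. M. Annaswamy, F. P. Skantze, and A.-P. Loh, "Adaptive control of continuous time systems with convex/concave parametrization," *Automatica*, vol. 34, 1998.

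[7] R. Ortega, V. Gromov, E. Nuño, A. Pyrkin, and J. G. Romero, "Parameter estimation of nonlinearly parameterized regressions without overparameterization nor persistent excitation," arXiv:1910.08016.

[8] I. Tyukin and C. van Leeuwen, "Adaptation and nonlinear parametrization: nonlinear dynamics prospective," arXiv:math/0412444.

[9] H. Li, "Adaptive control for general nonlinear stochastic systems," arXiv:2610.35182.

[10] C. Carathéodory, "Untersuchungen über die Grundlagen der Thermodynamik," *Math. Ann.*, vol. 67, 1909.

[11] Z. Li, T. Wang, J. D. Lee, and S. Arora, "Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent," arXiv:2207.04036.

[12] L. Pirio, "Sur la linéarisation des tissus," arXiv:0811.1810.

[13] K. C. Chung and T. H. Yao, "On lattices admitting unique Lagrange interpolations," *SIAM J. Numer. Anal.*, vol. 14, 1977.

[14] H. Weyl, "Zur Infinitesimalgeometrie: Einordnung der projektiven und der konformen Auffassung," *Göttinger Nachrichten*, 1921.

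[15] N. Fenichel, "Asymptotic stability with rate conditions, II," *Indiana Univ. Math. J.*, vol. 26, 1977.

[16] W.-L. Chow, "Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung," *Math. Ann.*, vol. 117, 1939.

[17] K. Fukumizu, "A regularity condition of the information matrix of a multilayer perceptron network," *Neural Networks*, vol. 9, 1996.
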